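# Flexible-step Output-Feedback MPC for Unknown Detectable Analytic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a flexible-step model predictive controller for discrete-time systems that are real-analytic in the state, the input, and an unknown parameter from a known compact set. Only a noisy output is measured, and the dynamics may grow arbitrarily fast. We assume that the systems are asymptotically controllable and input-output-to-state stable, both uniformly in the parameter and with known comparison functions. Without noise, the state and the input then obey a global $\mathcal{KL}$ estimate. With noise, they obey a semiglobal input-to-state estimate, and the controller needs no noise bound. The controllability assumption is necessary for this conclusion. Exciting inputs are used only after a failed prediction, and never if the state is measured. If a noise bound is known, the result extends to countable unions of such model families, including the class of all stabilizable and detectable linear systems. This strengthens a convergence theorem of Pietschner, Ebenbauer, Gharesifard, and Suttner for linear systems with exact state measurements. The controller solves nonconvex problems, and the stability estimates are not explicit.

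## I. Introduction

Model predictive control (MPC) selects inputs by optimizing over the predictions of a model. If the model must be learned in closed loop, convergence of the state is only one of the properties at stake. A small initial state should also cause only a small transient, and both properties should survive noise. This paper studies when all three can be achieved for a nonlinear system with an unmeasured state.

In *flexible-step MPC* [2], stability is enforced by an average descent constraint, and a variable number of the optimized inputs is implemented. Pietschner, Ebenbauer, Gharesifard, and Suttner [1] extended this method to unknown linear time-invariant (LTI) systems. Their scheme applies persistently exciting inputs whenever the current model makes the optimization infeasible. Their main result [1, Theorem 2] states that the state converges to the origin. It requires exact state measurements, and the horizon and descent condition, which are fixed in advance, must be feasible for the true system. It does not bound the transient in terms of the initial state. Robustness and nonlinear systems are left open in [1].

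Several results in *nonlinear adaptive control* are close to ours.

- Karafyllis, Kontorinaki, and Krstic [3] obtain $\mathcal{KL}$ estimates without excitation for linearly parameterized continuous-time systems. They use exact state measurements and known families of feedbacks and Lyapunov functions.
- Active identification [4] removes growth conditions for noise-free, linearly parameterized systems of special structure.
- Hanba [5] steers uncertain systems into a neighborhood of a target that is reachable in finite time.
- The adaptive MPC of Köhler [6] handles noise, tracking, and drifting parameters for linearly parameterized systems with state measurements. Its guarantees are semiglobal for open-loop stable systems. Otherwise they are regional and require small uncertainty.

For *output feedback* with a known model, Sontag [7] proved a separation principle for the noise-free regulation of analytic systems. Shim and Teel [8] obtained semiglobal practical stabilization from asymptotic controllability and observability. There are also limits to what any controller can do. Fast growth rules out global adaptive stabilization under persistent noise [9], [10], and so does a large nonparametric uncertainty [11].

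*Contributions:* We consider analytic model families with compact parameter sets that are uniformly asymptotically controllable and uniformly detectable, in the sense of input-output-to-state stability. Theorem 1 improves [1, Theorem 2] in four respects.

1. The system and its parameterization may be nonlinear, with no growth or identifiability condition. Only an output is measured, and hard input constraints are allowed.
2. Convergence is replaced by a global $\mathcal{KL}$ estimate, which includes Lyapunov stability.
3. The estimate is semiglobally robust to process and measurement noise. A single family requires no noise bound. A countable union of families requires one.
4. With state measurements, no exciting input is used. In the setting of [1], stabilizability alone suffices (Corollary 1).

Theorem 2 shows that uniform asymptotic controllability is necessary for robust stabilization of a family. Examples show that analyticity cannot be weakened to smoothness and that the robustness cannot be made global. To our knowledge, the resulting characterization is new even for state measurements.

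The descent constraint comes from [2], and the use of a shrinking set of data-consistent models comes from [1], [3]. We also use state-norm estimation [12], the detectability view of certainty equivalence [13], switching through a list of hypotheses [14], and generic distinguishing inputs [15], [16]. The main new step is a limit argument backward in time, which excludes bursts that grow out of arbitrarily small signals.

Section II states the problem and constructs the optimal control problem. Section III contains the algorithm and the main result. Section IV treats necessity, and Section V concludes.

## II. Problem statement and components of the controller

We consider the system

$$
x(t+1)=f(\theta,x(t),u(t))+w(t),\qquad y(t)=h(\theta,x(t))+v(t), \tag{1}
$$

where $t\in\mathbb N=\{0,1,\dots\}$ and $x(t)\in\mathbb R^n$. The input space $\mathbb U\neq\{0\}$ and the output space $\mathbb Y$ are Euclidean spaces. Inputs must lie in a closed set $U\subseteq\mathbb U$ that contains a neighborhood of the origin. The noise has *level* $d$ if $|w(t)|\le d$ and $|v(t)|\le d$ for all $t$. A *controller* is any deterministic rule that computes $u(t)\in U$ from $y(0),\dots,y(t)$.

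*Notation:* Actual signals carry their time in brackets, and predicted signals carry it as a subscript. We set $u(-1):=0$ and $w(-1):=0$. The class $\mathcal K$ consists of the nondecreasing functions $\gamma\colon[0,\infty)\to[0,\infty)$ with $\gamma(r)\to0$ as $r\to0$. A function $\beta$ on $[0,\infty)\times\mathbb N$ is of class $\mathcal{KL}$ if each $\beta(\cdot,k)$ is in $\mathcal K$ and each $\beta(r,\cdot)$ is nonincreasing with limit zero. Continuity is not required. •

**Definition 1.** An *analytic family* $\Sigma=(f,h,\Theta)$ consists of a nonempty compact subset $\Theta$ of an open set $O\subseteq\mathbb R^p$ and real-analytic maps $f\colon O\times\mathbb R^n\times\mathbb U\to\mathbb R^n$ and $h\colon O\times\mathbb R^n\to\mathbb Y$, with $f(\theta,0,0)=0$ and $h(\theta,0)=0$ for $\theta\in\Theta$. Its *plants* are the systems (1) with $\theta\in\Theta$. It is *state-measured* if $h(\theta,x)=x$. •

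**Definition 2.** A controller *robustly stabilizes* a set of plants if there are $\beta\in\mathcal{KL}$, $\gamma\in\mathcal K$, and a nonincreasing $\delta\colon[0,\infty)\to(0,\infty)$ such that

$$
|x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma(d)\qquad\text{for all }t\in\mathbb N \tag{2}
$$

for each of these plants, each $x(0)$, and all noise of level $d\le\delta(|x(0)|)$. •

For $d=0$, the estimate (2) is global. Predictions are made with the model

$$
x_{k+1}=f(\theta,x_k,\nu_k),\qquad y_k=h(\theta,x_k),\qquad \nu_k\in U. \tag{3}
$$

**Assumption 1** (uniform asymptotic controllability). There is $\beta\in\mathcal{KL}$ such that, for every $\theta\in\Theta$ and every $x_0$, some solution of (3) satisfies

$$
|x_k|+|\nu_k|\le\beta(|x_0|,k)\qquad\text{for all }k\in\mathbb N. \tag{4}
$$

**Assumption 2** (uniform detectability). There is $\beta\in\mathcal{KL}$ such that every solution of (1) with $\theta\in\Theta$ satisfies

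$$
|x(t)|\le\beta(|x(0)|,t)+\max_{0\le s\le t}\beta\big(|u(s-1)|+|w(s-1)|+|h(\theta,x(s))|,\;t-s\big). \tag{5}
$$

Assumption 2 is input-output-to-state stability [12] in fading-memory form. It compares a trajectory only with the origin, so it does not require that the state or the parameter can be reconstructed. Every state-measured family satisfies it with $\beta(r,k)=2^{-k}r$.

The controller is given a *list* $\Sigma_j=(f_j,h_j,\Theta_j)$, $j\ge1$, of analytic families with common $U$ and $\mathbb Y$. Their state dimensions may differ. Each $\Sigma_j$ comes with one function $\beta_j$ for which both assumptions hold. Families may be repeated, and repeated entries use the same design data. A single family corresponds to a constant list.

Since the state is not measured, we impose descent on a fading maximum of the measured signals:

$$
V(0):=\psi(|y(0)|),\qquad V(t+1):=\max\big\{\tfrac12V(t),\ \psi(|u(t)|+|y(t+1)|)\big\}. \tag{6}
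$$

Predicted values $V_k$ follow the same recursion, with $\nu_k$ and $y_{k+1}$ from (3). The next lemma provides $\psi$.

**Lemma 1.** There are a homeomorphism $\psi$ of $[0,\infty)$ and functions $\chi_j\in\mathcal K$, $b_j\in\mathcal{KL}$ with the following properties for every $j$.

(i) Every solution of a plant of $\Sigma_j$ with noise of level $d$ satisfies

$$
|x(t)|\le\chi_j(V(t))+\beta_j(|x(0)|,t)+\beta_j(4d,0). \tag{7}
$$

(ii) If $\theta\in\Theta_j$, $V_0=r$, and $|x_0|\le\chi_j(r)+r$, then some solution of (3) satisfies $V_k\le b_j(r,k)$ for all $k$.

*Proof.* Choose $k_1<k_2<\cdots$ with $\beta_j(2i,k_i)\le1/i$ for all $j\le i$. Choose an unbounded sequence $0<a_0<a_1<\cdots$ with $a_k\le i$ whenever $k<k_{i+1}$. Then $\beta_j(2a_k,k)\to0$ for every $j$. Let $\psi$ be piecewise linear with $\psi(0)=0$ and $\psi(a_k)=4^k$, and put

$$
\chi_j(r):=\sup_{k\in\mathbb N}\beta_j\big(2\psi^{-1}(2^kr),k\big).
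$$

If $2^k\ge r$, the $k$th term is at most $\beta_j(2a_k,k)$. Each term also tends to zero with $r$. Hence $\chi_j\in\mathcal K$.

By (6), we have $|u(s-1)|+|y(s)|\le\psi^{-1}(2^{t-s}V(t))$ for $s\le t$. The first argument in the maximum in (5) exceeds $|u(s-1)|+|y(s)|$ by at most $2d$. Since $\beta_j(a+2d,k)\le\beta_j(2a,k)+\beta_j(4d,0)$, claim (i) follows.

For (ii), use the input from (4). Define

$$
\omega_j(a):=a+\max\{|h_j(\theta,x)|:\theta\in\Theta_j,\ |x|\le a\},\qquad g_k(r):=\psi\big(\omega_j(\beta_j(\chi_j(r)+r,k))\big).
$$

Then $V_{k+1}\le\max\{V_k/2,g_k(r)\}$, and $g_k(r)$ is of class $\mathcal{KL}$ in $(r,k)$. Thus we may take

$$
b_j(r,k):=\max\big\{2^{-\lfloor k/2\rfloor}\max\{r,g_0(r)\},\ g_{\lfloor k/2\rfloor}(r)\big\}.\qquad\blacksquare
$$

Fix $\alpha\in(0,1)$ and arbitrary continuous cost functions $q$ and $\phi$. Given $j$ and $r>0$, let the horizon $N$ be the least positive integer with $b_j(r,N)\le(1-\alpha)r/2$. Define the weights

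$$
\sigma_N:=1,\qquad \sigma_k:=\frac{(1-\alpha)r}{2N\,b_j(r,0)}\quad(1\le k<N).
$$

The problem $\mathrm{OCP}_j(\theta,\bar x,r)$ is to minimize $\sum_{k<N}q(y_k,\nu_k)+\phi(y_N)$ over the solutions of (3) for $\Sigma_j$, with $x_0=\bar x$ and $V_0=r$, subject to

$$
\sum_{k=1}^N\sigma_kV_k\le(1-\alpha)V_0,\qquad \max_{1\le k\le N}V_k\le b_j(r,0). \tag{8}
$$

**Remark 1.** The first constraint in (8) is the average descent condition of [2]. If $\theta\in\Theta_j$ and $|\bar x|\le\chi_j(r)+r$, then the input from Lemma 1(ii) is feasible. The feasible set is compact because $\psi(|\nu_k|)\le V_{k+1}$, so a minimizer exists. For fixed $j$, the horizon is bounded when $r$ ranges over a compact subset of $(0,\infty)$. •

## III. Flexible-step MPC for unknown analytic systems

### A. Estimates of the parameter and the state

A *candidate of index $j$ at time $t$* consists of $\theta\in\Theta_j$ and states $\xi(0),\dots,\xi(t)$ with $|\xi(0)|\le j$. Its *residual* is the largest of the numbers

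$$
|\xi(s+1)-f_j(\theta,\xi(s),u(s))|\quad(s<t),\qquad |y(s)-h_j(\theta,\xi(s))|\quad(s\le t).
$$

A candidate with residual $\varrho$ is a solution of (1) with noise of level $\varrho$ that produces the measured data. Hence (7) applies to it, with the measured $V$.

Let $\varrho_{t,j}$ be the least residual of index $j$ at time $t$. It is attained, because the sublevel sets of the residual are compact, and it is nondecreasing in $t$.

Let $\bar\jmath(t)$ be the largest positive integer $i\le t+1$ such that $\beta_j(j,\lfloor t/2\rfloor)\le1/i$ for all $j\le i$. If there is none, put $\bar\jmath(t):=1$. Then $\bar\jmath$ is nondecreasing and unbounded. Define

$$
j_t:=\min\Big\{\bar\jmath(t),\ \inf\big\{j:\varrho_{t,j}\le\eta+\tfrac1{t+1}\big\}\Big\}, \tag{9}
$$

where $\eta\ge0$ is a design parameter and $\inf\emptyset=\infty$. The index $j_t$ is nondecreasing in $t$. The *estimate at time $t$* is any candidate of index $j_t$ with least residual.

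The dimension count for affine spaces in [1] will be replaced by the following fact.

**Lemma 2.** Let $\mathcal A$ be a set of real-analytic maps from an open set $O\subseteq\mathbb R^D$ to a Euclidean space, and let $C\subset O$ be compact. Then some finite subset of $\mathcal A$ has the same common zeros in $C$ as $\mathcal A$.

*Proof.* By Frisch's theorem [17] (see also [18]), the ring of germs of real-analytic functions along a closed cube is Noetherian. Cover $C$ by finitely many closed cubes in $O$. On each cube, the ideal generated by the components of the members of $\mathcal A$ is generated by finitely many of these components. ∎

### B. Exciting inputs

**Definition 3.** A sequence $\pi=(\pi_0,\dots,\pi_{L-1})$ is a *probe of radius $c>0$* for $\Sigma$ if the following holds for every $s\in(0,1]$. The values of $s\pi$ lie in $U$. Moreover, suppose that two models (3), with parameters in $\Theta$ and initial states of norm at most $c$, produce the same outputs $y_0,\dots,y_L$ under $s\pi$. Then they produce the same outputs under every continuation of this input. •

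A probe need not identify the parameter or the state. Its length does not grow as its amplitude shrinks, which is important for Lyapunov stability.

**Lemma 3.** For every analytic family, there are $L\ge1$ and $c>0$ such that Lebesgue-almost every $\pi\in\mathbb U^L$ with $\max_k|\pi_k|\le c$ is a probe of radius $c$.

The proof is in the Appendix. If $\Sigma_j$ is state-measured, let $\pi^j$ be the *empty* sequence. Otherwise, fix a probe $\pi^j$ for $\Sigma_j$ and denote its radius by $c_j$.

### C. Algorithm and main result

Below, applying an input includes incrementing $t$, measuring $y(t)$, and updating $V(t)$.

**Algorithm 1** (flexible-step MPC from noisy outputs).

0. Set $t:=0$ and measure $y(0)$.
1. Set $\tau:=t$, $r:=V(t)$, and $j:=j_t$. Compute the estimate $(\hat\theta,\xi)$.
2. If $r=0$ or $|\xi(\tau)|>\chi_j(r)+r$, apply the input $0$ once and go to 1.
3. Solve $\mathrm{OCP}_j(\hat\theta,\xi(\tau),r)$. Choose any $\ell\in\{1,\dots,N\}$ with $V_\ell\le(1-\alpha)r$.
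4. For $k=1,\dots,\ell$: apply $\nu_{k-1}$, and go to 5 if $V(\tau+k)>V_k+\alpha r/2$. If this never happens, go to 1.
5. Apply the sequence $\min\{1,r\}\,\pi^j$ and go to 1.

By Remark 1, the algorithm is well defined, and $\ell=N$ is always allowed. An *iteration* runs from one execution of line 1 to the next, and $r$ is its *start value*. It is *idle* if it ends in line 2, *completed* if it ends in line 4, and *interrupted* if it ends in line 5. A completed iteration ends with $V\le(1-\alpha/2)r$.

**Theorem 1.** Suppose that every entry of the list is an analytic family satisfying Assumptions 1 and 2.

(a) If the list consists of a single family $\Sigma$, then Algorithm 1 with $\eta=0$ robustly stabilizes the plants of $\Sigma$.

(b) If $\Sigma$ occurs infinitely often in the list, then there are $\beta,\gamma,\delta$ as in Definition 2, independent of $\eta$, such that every plant of $\Sigma$ under Algorithm 1 satisfies

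$$
|x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma(\eta)\qquad\text{for all }t\in\mathbb N
$$

whenever the noise has level $d\le\eta\le\delta(|x(0)|)$.

(c) In both cases, if $d=\eta=0$, then each solution has only finitely many interrupted iterations.

*Proof.* Put $e:=d$ in case (a) and $e:=\eta$ in case (b). A *solution* means a closed-loop solution for a plant of $\Sigma$, with $d\le\eta$ in case (b). Thus $d,\eta\le e$ in both cases. Let $r(t)$ be the start value of the iteration in which $u(t)$ is applied. In Steps 1–3, we fix $R>0$ and an index $J\ge R$ with $\Sigma_J=\Sigma$, and we consider solutions with $|x(0)|\le R$.

*Step 1: A priori bounds.* The true trajectory is a candidate of index $J$, so $\varrho_{t,J}\le d$. In case (b), this gives $j_t\le J$. In either case, only finitely many distinct families are in use. Let $L$ be the largest length of their sequences $\pi^j$. We also have

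$$
\varrho_{t,j_t}\le e+\tfrac1{t+1}\qquad\text{if }\bar\jmath(t)\ge J. \tag{10}
$$

Indeed, either $j_t$ passes the test in (9), or we are in case (a) with $j_t=\bar\jmath(t)\ge J$. In the latter situation, the true trajectory is a candidate of index $j_t$.

By (8) and lines 2, 4, and 5, there is $P\in\mathcal K$ with two properties. First, $|u(t)|\le P(r(t))$ for all $t$. Second, $V\le P(r)$ at the start of an iteration and after each step of line 4 that causes no interruption.

Continuity and compactness of $\Theta$ give $\omega\in\mathcal K$ with

$$
|y(0)|\le\omega(|x(0)|+d),\qquad |x(t+1)|+|y(t+1)|\le\omega(|x(t)|+|u(t)|+d).
$$

Since $r(t)\le\max_{s\le t}V(s)$, induction yields functions $G_t\in\mathcal K$ with

$$
|x(t)|+|u(t)|+V(t)\le G_t(|x(0)|+e). \tag{11}
$$

Put $\lambda(s):=\beta_J(R,s)+\beta_J(4e,0)+e$. By (6), (7), and the choice of $\omega$, the value $V(s+1)$ is bounded by a fixed $\mathcal K$ function of $V(s)+|u(s)|+\lambda(s)$. Every time in an iteration, including its end, lies at most $L+1$ steps after a time in that iteration at which $V\le P(r)$. Also, $r(t)$ equals $r(t-1)$ or $V(t)$. Hence there is $G\in\mathcal K$ with

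$$
\max\{V(t),r(t)\}\le G\big(r(t-1)+\lambda(t-L-1)\big)\qquad\text{for }t>L. \tag{12}
$$

We claim that, for every sequence of solutions, indexed by a superscript $m$,

$$
e^m\to0\ \text{ and }\ t^m\to\infty\quad\Longrightarrow\quad r^m(t^m)\to0. \tag{13}
$$

Suppose not. Along a subsequence, $r^m(t^m)>\varepsilon$ for some $\varepsilon>0$. We decrease $\varepsilon$ so that $\chi_j(G(2\varepsilon))\le c_j$ for each family in use that is not state-measured. Steps 2 and 3 derive a contradiction. Both use the following observation.

**(O)** Consider a sequence of non-idle iterations with the same length and the same family. Suppose that their start values converge to a positive number and that their inputs, outputs, and pairs $(\hat\theta,\xi(\tau))$ converge. If the limit model reproduces the limit outputs under the limit inputs, then all but finitely many of these iterations are completed.

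To see this, note that the predicted and the measured values of $V$ follow the same continuous recursion. Their difference therefore tends to zero on the executed steps of line 4, while the threshold $\alpha r/2$ has a positive limit.

*Step 2: The forward limit.* For fixed $t$ and large $m$, we have $d^m\le1/(t+1)$. Then the index $J$ passes the test in (9), and $j^m_t\le J$. By (11) and a diagonal argument, we may assume the following for every $t$:

- $u^m(t)$, $y^m(t)$, and $r^m(t)$ converge to limits $u(t)$, $y(t)$, and $r(t)$;
- for large $m$, the index $j^m_t$ equals some $j_t$, and whether an iteration starts at $t$ does not depend on $m$;
- the parameter and the initial state of the estimate at time $t$ converge to a pair $p_t$.

The sequence $j_t$ is nondecreasing and bounded. Choose $t_0$ and $j$ such that $\bar\jmath(t_0)\ge J$ and $j_t=j$ for $t\ge t_0$. For $t_0\le t\le t'$ and large $m$, we obtain

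$$
\varrho^m_{t,j}\le\varrho^m_{t',j}\le e^m+\tfrac1{t'+1}.
$$

Since $t'$ is arbitrary, $\varrho^m_{t,j}\to0$ as $m\to\infty$. Thus, for $t\ge t_0$, the estimated trajectories converge to the noise-free trajectory of $p_t$, and this trajectory reproduces $y(0),\dots,y(t)$ exactly.

Let $Y_s(p)$ be the output at time $s$ of the model $p=(\theta,x_0)$ of $\Sigma_j$ under the limit input. It is analytic in $p$. Apply Lemma 2 to the maps $Y_s-y(s)$, $s\in\mathbb N$, on $\Theta_j\times\{|x_0|\le j\}$. We obtain $t_1\ge t_0$ such that every $p$ in this set that reproduces $y(0),\dots,y(t_1)$ reproduces all outputs. In particular, $p_t$ reproduces all outputs if $t\ge t_1$.

The preceding argument used only $e^m\to0$. Applied to a constant sequence with $e=0$, it shows that all predictions made from time $t_1$ on are exact. This proves (c).

We now show that $\liminf_{t\to\infty}r(t)=0$. Otherwise, $r(t)\ge a>0$ for all large $t$. By Remark 1, the iteration containing such a time has a length that is bounded in $m$. Hence there are infinitely many limit start times. Consider a sufficiently late one, $\tau\ge t_1$, with $\beta_j(j,\tau)<a$. By (7), the estimate at $\tau$ satisfies

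$$
|\xi^m(\tau)|\le\chi_j(r^m(\tau))+\beta_j(j,\tau)+\beta_j(4\varrho^m_{\tau,j},0)\le\chi_j(r^m(\tau))+r^m(\tau)
$$

for large $m$. So the iteration is not idle, and by (O) it is completed. The limit start values therefore eventually decrease geometrically, which contradicts $r(t)\ge a$.

Passing to a further subsequence, we obtain times $s^m<t^m$ with

$$
s^m\to\infty,\qquad r^m(s^m)\to0. \tag{14}
$$

*Step 3: The backward limit.* Replace $t^m$ by the first time after $s^m$ at which $r^m>\varepsilon$. For large $m$, an iteration starts at this time. Number the start times backward as $t^m=\tau^m_0>\tau^m_{-1}>\cdots$, and denote the start values by $r^m_i$. Put $a_0:=\varepsilon$, and for $i<0$ choose $a_i>0$ with $G(2a_i)\le a_{i+1}$.

For every fixed $i\le0$ and large $m$, we have $\tau^m_i>s^m$ and $r^m_i>a_i$. This is clear for $i=0$. If it holds for $i+1$, then (12) gives

$$
r^m_i+\lambda^m(s^m-L)>2a_i.
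$$

The second term tends to zero, so $r^m_i>a_i$ for large $m$. By (14), the input at time $s^m$ is then not applied in iteration $i$. Hence $\tau^m_i>s^m$, which completes the induction.

For $i<0$ and large $m$, we therefore have $a_i<r^m_i\le\varepsilon$, and the length of iteration $i$ is bounded in $m$. By (12), $V^m(t^m+t)\le G(2\varepsilon)$ for each fixed $t\le0$ and large $m$.

Let $(\theta^m_i,\xi^m_i)$ be the estimate of iteration $i<0$, and let $j$ be its index. Its residual tends to zero by (10). Since $j\le\bar\jmath(t^m)$, the definition of $\bar\jmath$ gives $\beta_j(j,t^m+t)\le1/\bar\jmath(t^m)$ for fixed $t$ and large $m$. Hence (7) yields

$$
|\xi^m_i(t^m+t)|\le\chi_j\big(V^m(t^m+t)\big)+o(1)\qquad(m\to\infty) \tag{15}
$$

for fixed $t$ with $t^m+t\le\tau^m_i$. As $r^m_i>a_i$, iteration $i$ is not idle for large $m$.

Shift time so that $t^m$ becomes $0$, and pass to a diagonal subsequence. For each $i<0$, we may assume that the start time $\tau_i$, the family, and the type of iteration $i$ are eventually independent of $m$. In case (b), we assume the same for its index. We may also assume that the data, the start values, and the estimates converge pointwise. In this step, we denote their limits by $u$, $y$, $r_i$, and $(\theta_i,\xi_i)$. They have three properties.

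1. *Model $i$*, that is, $(\theta_i,\xi_i)$, is a noise-free trajectory that reproduces $y(t)$ for all $t\le\tau_i$. By (15), its states at these times have norm at most $\chi_j(G(2\varepsilon))$.
2. There is $i_0<0$ such that all iterations $i\le i_0$ use the same family, which we write as $(f,h,\Theta)$. This is trivial in case (a). In case (b), it follows because the indices are positive integers and nondecreasing in $i$.
3. The set $I$ of interrupted iterations $i<i_0$ is infinite. Otherwise, $r_{i+1}\le(1-\alpha/2)r_i$ for all sufficiently negative $i$, which is incompatible with $0<r_i\le\varepsilon$.

By (O), each model $i\in I$, continued under the input $u$, fails to reproduce $y$ at some time in $(\tau_i,\tau_{i+1}]$. We distinguish two cases.

Suppose first that the family is state-measured. For $i\in I$, let $t_i+1$ be the first time of failure, and put $z_i:=(y(t_i),u(t_i))$. Then

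$$
f(\theta_i,z_i)\ne y(t_i+1),\qquad f(\theta_k,z_i)=y(t_i+1)\quad\text{for }i<k\le i_0.
$$

The analytic maps $D_i(z):=f(\theta_i,z)-f(\theta_{i_0},z)$ therefore satisfy

$$
D_i(z_i)\neq0,\qquad D_i(z_l)=0\qquad\text{for }l,i\in I\text{ with }l<i.
$$

The points $z_i$ lie in one compact ball because $V\le G(2\varepsilon)$. By Lemma 2, finitely many of the $D_i$ determine the common zeros of all of them in this ball. Choose $l\in I$ below all of these finitely many indices. Then $z_l$ is a common zero of all $D_i$, although $D_l(z_l)\ne0$. This is a contradiction.

Suppose next that the family is not state-measured. Choose $l<i$ in $I$. Iteration $l$ ends with the input $\min\{1,r_l\}\pi^j$, where $r_l>0$. Models $i$ and $i_0$ both reproduce the outputs during this probe. At its beginning, their states have norm at most $\chi_j(G(2\varepsilon))\le c_j$. By Definition 3, they produce identical outputs afterwards. Thus model $i$ reproduces $y$ up to time $\tau_{i_0}\ge\tau_{i+1}$, which is again a contradiction.

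This proves (13).

*Step 4: The comparison functions.* Write $W(t):=|x(t)|+|u(t)|$. By (12), (7), and $|u|\le P(r)$, statement (13) also holds with $W$ in place of $r$. It holds for every $R$. So, for each integer $i\ge1$, there are $T_i$ and $\delta_i\in(0,1]$ such that

$$
|x(0)|\le i,\quad e\le\delta_i,\quad t\ge T_i\quad\Longrightarrow\quad W(t)\le1/i. \tag{16}
$$

We may take $T_i$ increasing and $\delta_i$ strictly decreasing to zero. Put $\delta(a):=\delta_{\lfloor a\rfloor+1}$, and consider from now on only solutions with $e\le\delta(|x(0)|)$.

Let $\Gamma(a)$ be the supremum of $W(t)$ over all times and all such solutions with $\max\{|x(0)|,e\}\le a$. It is finite, by (16) for $t\ge T_{\lfloor a\rfloor+1}$ and by (11) for the earlier times. If $a\le\delta_i$, the same two bounds, with $R=1$ in (11), give

$$
\Gamma(a)\le\max\Big\{1/i,\ \max_{t<T_i}G_t(2a)\Big\}.
$$

Hence $\Gamma\in\mathcal K$.

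Define $\gamma_0\in\mathcal K$ by $\gamma_0(0):=0$, by $\gamma_0:=1/i$ on $(\delta_{i+1},\delta_i]$, and by $\gamma_0:=1$ on $(\delta_1,\infty)$. Put $\gamma:=\Gamma+\gamma_0$. Let $\beta(a,t)$ be the supremum of $\max\{0,W(s)-\gamma(e)\}$ over $s\ge t$ and all solutions with $|x(0)|\le a$. Then the asserted estimates hold, $\beta$ has the required monotonicity, and $\beta(a,t)\le\Gamma(a)$.

It remains to show that $\beta(a,t)\to0$ as $t\to\infty$. Let $i>a$ and $s\ge T_i$. If $e\le\delta_i$, then $W(s)\le1/i$. Otherwise, $e\in(\delta_{l+1},\delta_l]$ for some $l$ with $|x(0)|<l<i$, and (16) gives $W(s)\le1/l=\gamma_0(e)$. Thus $\beta(a,T_i)\le1/i$, and $\beta\in\mathcal{KL}$. ∎

**Corollary 1.** Let $U=\mathbb U$.

(i) For linear systems with $y=x+v$, there is one list for which Algorithm 1 never applies an exciting input and the estimate of Theorem 1(b) holds for every stabilizable pair $(A,B)$.

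(ii) For linear systems with $y=Cx+v$, there is one list for which this estimate holds for every stabilizable and detectable triple $(A,B,C)$ of any order.

In both cases, $\beta$, $\gamma$, and $\delta$ depend on the plant.

*Proof.* For $n,i\ge1$, consider the triples of order $n$ that admit gains $K$ and $H$ such that all five matrices have operator norm at most $i$ and

$$
|(A+BK)^k|\le i\,2^{-k/i},\qquad |(A+HC)^k|\le i\,2^{-k/i}\qquad\text{for all }k.
$$

This set is the projection of a compact set, so it defines an analytic family. The feedback $\nu_k=Kx_k$ gives Assumption 1. Assumption 2 follows by solving

$$
x(t+1)=(A+HC)x(t)+Bu(t)+w(t)-HCx(t)
$$

and using $\sum_k\rho^ka_k\le(1-\sqrt\rho)^{-1}\max_k\rho^{k/2}a_k$ with $\rho=2^{-1/i}$.

Every stabilizable and detectable triple lies in one of these countably many families. List each of them infinitely often to obtain (ii). For (i), keep only the triples in which $C$ is the identity, and use $h(\theta,x)=x$. ∎

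The feasibility assumption of [1, Theorem 2] implies stabilizability, by [1, Theorem 1]. With $d=\eta=0$, Corollary 1(i) therefore covers every plant in that theorem and replaces convergence by a global $\mathcal{KL}$ estimate.

**Example 1.** The controllability estimate can also be guessed by the list. Consider the state-measured polynomial systems with $f(0,0)=0$ whose degree and coefficient magnitudes are at most $i$ and for which (4) can be met with

$$
\beta_i(r,k)=i\,(r^{1/i}+r^i)(1+k)^{-1/i}.
$$

Their coefficient set is closed. Indeed, for fixed $x_0$, the inputs in (4) are bounded and have a pointwise convergent subsequence. Listing each of these families infinitely often, we find that Theorem 1(b) covers every such polynomial system that is controllable with some estimate of this form. Neither the degree nor a coefficient bound has to be known. •

## IV. Necessity of the assumptions

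**Theorem 2.** Let $\Sigma$ be an analytic family. Suppose that one controller robustly stabilizes each of its plants, with functions $\beta_\theta,\gamma_\theta,\delta_\theta$ that may depend on $\theta$. Then Assumption 1 holds. Consequently, an analytic family satisfying Assumption 2 can be robustly stabilized by one controller if and only if it satisfies Assumption 1.

*Proof.* Fix $R,\varepsilon>0$. For $\theta\in\Theta$, choose $d_\theta\in(0,\delta_\theta(R)]$ with $\gamma_\theta(d_\theta)\le\varepsilon$, and put $M:=\beta_\theta(R,0)+\varepsilon$. For $\theta'$ in a neighborhood of $\theta$, replacing $\theta$ by $\theta'$ changes $f$ and $h$ by at most $d_\theta$ on the set $|x|+|u|\le M$.

We claim that every noise-free closed-loop solution for such a $\theta'$ with $|x(0)|\le R$ satisfies

$$
|x(t)|+|u(t)|\le\beta_\theta(|x(0)|,t)+\varepsilon. \tag{17}
$$

Suppose that (17) holds before time $t$. Then the earlier data and the state $x(t)$ also arise from the plant $\theta$ with noise of level $d_\theta$, so $|x(t)|\le M$. Hence $y(t)$, and with it $u(t)$, arises in this way too. Now (2) gives (17) at time $t$.

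Let $\bar\beta(r,t)$ be the supremum of $|x(s)|+|u(s)|$ over $s\ge t$, all plants, and all noise-free closed-loop solutions with $|x(0)|\le r$. Finitely many of the neighborhoods, with centers $\theta_1,\dots,\theta_k$, cover $\Theta$. Therefore

$$
\bar\beta(r,t)\le\max_i\beta_{\theta_i}(r,t)+\varepsilon\qquad\text{for }r\le R.
$$

Since $R$ and $\varepsilon$ are arbitrary, $\bar\beta\in\mathcal{KL}$, and Assumption 1 holds with $\bar\beta$. The last statement follows with Theorem 1(a). ∎

In the following examples, the state is scalar and $U=\mathbb R$. The state is measured in Examples 2–4.

**Example 2** (smoothness is not enough). We use an adversary in the spirit of [11]. Choose smooth functions $\varphi_k\ge0$, $k\in\mathbb N$, that vanish outside $2^{k-1}<|x|<2^{k+1}$. Let their sum be at most one, and equal to one for $|x|\ge1$. Choose smooth $s_k\colon\mathbb R\to[-1,1]$ that equal $-1$ or $1$ at the points of the Cantor set whose $(k+1)$st ternary digit is $0$ or $2$, respectively. The family

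$$
f(\theta,x,u)=u+4x\sum_k\varphi_k(x)s_k(\theta),\qquad\theta\in[0,1],
$$

is smooth and satisfies both assumptions with $\beta(r,k)=5r\,2^{-k}$.

Given any controller, start at $x(0)=1$ without noise. Once $u(t)$ is chosen, give all $s_k$ with $\varphi_k(x(t))\ne0$ the same sign, chosen so that $|x(t+1)|\ge4|x(t)|$. The indices needed at the next step are then new. Every sequence of signs is realized by some $\theta$, so some plant of the family diverges. •

**Example 3** (the noise margin must depend on the initial state). Let $f=x^3+u$, fix $d>0$ and any controller, and take $y(0)\ge1/d$. Once $u(t)$ is chosen, select $\varsigma_t\in\{-1,1\}$ and put

$$
x(t):=y(t)+\varsigma_td,\qquad y(t+1):=x(t)^3+u(t).
$$

The two possible values of $y(t+1)$ differ by at least $6d\,y(t)^2$. One choice therefore gives $|y(t+1)|\ge3d\,y(t)^2\ge3|y(t)|$. The result is a divergent solution with $v(t)=-\varsigma_td$ and $w(t)=\varsigma_{t+1}d$. Thus $\delta$ cannot be taken constant, even for a known plant. •

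**Example 4** (a list requires a noise bound). Let

$$
f(\theta,x,u)=x+\theta x^2+(\theta^2+x^2)xu,\qquad\Theta=\{0\}\cup\{1/i:i\ge4\}.
$$

Consider the feedback

$$
u=-\frac{\theta x}{\theta^2+x^2}-\frac{x^2}{1+x^2(\theta^2+x^2)},
$$

with the first term omitted for $\theta=0$. It is continuous in $x$, vanishes at the origin, and gives the next state $x/(1+x^2(\theta^2+x^2))$. So each plant by itself satisfies Assumption 1, and Theorem 1(b) applies to a list of these plants.

Now start at $x_0=\theta>0$ and suppose that $|x|+|u|\le1/4$ at all times. On $[\theta/2,2\theta]$, the state cannot decrease, because $\theta x/(\theta^2+x^2)\ge2/5$. Above $2\theta$, it cannot fall below half its value in one step. Hence it never falls below $\theta/2$. Letting $\theta\to0$ shows that the whole family violates Assumption 1. By Theorem 2, no controller that is independent of the noise bound robustly stabilizes each of its plants. •

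**Example 5** (zero-state observability is not enough). Let

$$
f=x\Big(u+\frac{2x^2}{1+x^2}\Big),\qquad h=\frac{x}{1+x^2}.
$$

An input with $|u|\le|x|$ steers the state to zero in one step, so Assumption 1 holds. The output vanishes only at the origin.

Suppose that a controller achieves (2), and choose $d\in(0,\delta(0)]$ with $\gamma(d)\le1/2$. Since $x\equiv0$ is a solution for every input, the controller must answer all measurements bounded by $d$ with $|u|\le1/2$. From $x(0)\ge\max\{2,1/d\}$ and without noise, induction gives $|y(t)|\le d$ and $x(t+1)\ge1.1\,x(t)$. This contradicts (2). •

## V. Conclusions

For a uniformly detectable analytic family with a compact parameter set, flexible-step MPC achieves robust stabilization whenever any deterministic controller does. The exact condition is uniform asymptotic controllability. The cost function remains free, and exciting inputs are unnecessary if the state is measured. Countable unions of such families are covered if a noise bound is known.

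The generality has a computational price. The estimator in [1] can be a least-squares formula, whereas Algorithm 1 requires a global solution of a nonconvex fitting problem, even for linear plants. The probe length and the functions in (2) come from finiteness and compactness arguments. Efficient implementations and quantitative bounds remain open.

## Appendix

The following proof adapts the dimension count of [15], [16]. Here, the experiments follow one another on a single trajectory, and one sequence must work at all amplitudes.

*Proof of Lemma 3.* A pair of initialized models is a point $\zeta=(\theta,x,\theta',x')$ of the open set $M:=(O\times\mathbb R^n)^2$, which has dimension $D=2(p+n)$. For a finite sequence $\nu$ in $\mathbb U$, let $E(\zeta,\nu)$ be the sum of the squared output differences of the two models under $\nu$, including the initial and the final time. For each length of $\nu$, this function is analytic.

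Call $\zeta$ *silent* if $E(\zeta,\nu)=0$ for every $\nu$. A silent pair stays silent after any input. Apply Lemma 2 to the functions $E(\cdot,\nu)$ on

$$
C:=(\Theta\times\{|x|\le1\})^2.
$$

Finitely many sequences suffice to test silence on $C$, and extending a sequence cannot decrease $E$. Hence there is $L_0\ge1$ such that $E(\zeta,\cdot)$ does not vanish identically on $\mathbb U^{L_0}$ for any non-silent $\zeta\in C$.

Put $K:=D+2$ and $L:=KL_0$. Choose $c\in(0,1]$ such that $U$ contains the closed ball of radius $c$. Decrease $c$ so that, for all $\theta\in\Theta$, initial states and inputs of norm at most $c$ keep the state in the unit ball for $L$ steps. This is possible because $f(\theta,0,0)=0$ and $\Theta$ is compact.

Split $\pi\in\mathbb U^L$ into blocks $\pi^{(1)},\dots,\pi^{(K)}$ of length $L_0$. Let $\zeta_k$ be the pair reached from $\zeta_0=\zeta$ after $k$ blocks of $s\pi$. The function

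$$
E_k(\zeta,s,\pi):=E\big(\zeta_{k-1},s\pi^{(k)}\big)
$$

is analytic on $M\times\mathbb R\times\mathbb U^L$ and does not depend on the blocks after $\pi^{(k)}$.

Suppose that $\max_k|\pi_k|\le c$ and that $\pi$ is not a probe of radius $c$. Then there are $\zeta$ and $s\in(0,1]$ such that all $\zeta_k$ lie in $C$, all $E_k$ vanish at $(\zeta,s,\pi)$, and $\zeta_K$ is not silent. It follows that none of $\zeta_0,\dots,\zeta_{K-1}$ is silent. Thus $E_k$, as a function of $\pi^{(k)}$ alone, vanishes at the given point but not identically.

Consider a nonzero partial derivative of this function of least order. It provides a derivative $F_k$ of $E_k$ with respect to $\pi^{(k)}$, possibly of order zero, and a coordinate $\mu_k$ of $\pi^{(k)}$ such that

$$
F_k=0,\qquad \partial F_k/\partial\mu_k\neq0\qquad(k=1,\dots,K) \tag{18}
$$

at $(\zeta,s,\pi)$.

The matrix $(\partial F_k/\partial\mu_l)$ is triangular, so it is invertible wherever (18) holds. For each choice of the $F_k$ and $\mu_k$, the conditions (18) therefore define a submanifold of $M\times\mathbb R\times\mathbb U^L$ of dimension

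$$
D+1+\dim\mathbb U^L-K=\dim\mathbb U^L-1.
$$

Its projection to $\mathbb U^L$ has Lebesgue measure zero. There are only countably many such choices, and the corresponding projections contain every $\pi$ under consideration that is not a probe. ∎
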